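# A Short Proof of Uniform Convergence for Quantile Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that must meet a rate constraint can be trained by replacing its threshold with an estimated quantile of its own scores. Mackey, Luo and Eban justify this with a uniform convergence bound: for linear models, the loss on a sample of size $b$ is within $O(\sqrt{\log(1/\delta)/b})$ of the loss on the full dataset.

We prove this bound from two short lemmas, one pairing scores by rank and the other an entropy calculation. The proof covers the kernel and interval estimators, tied scores, and sampling with or without replacement. It gives explicit constants, and it needs no covering numbers, no continuity in the parameters and no imported exponential inequality.

## 1 Introduction

Deployed classifiers often have to operate at a prescribed recall, or flag a prescribed fraction of their inputs. Mackey, Luo and Eban [1] remove such constraints by substituting a quantile estimator for the decision threshold. The resulting loss is not an average of independent terms, since the threshold depends on the whole batch. Their main theorem, the Uniform Convergence proposition, says that a minibatch nevertheless approximates the full loss for all bounded linear models at once.

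The argument in [1] fixes a model, proves a separate concentration lemma for each estimator, and then passes to all models through a cover. We instead use a single event, on which every halfspace receives about its correct share of the sample. On that event the theorem is a deterministic calculation.

This note makes three contributions. First, one inequality about sorted lists controls both estimators, including their behavior at ties. Second, we bound the probability of the halfspace event at the sharp rate without constructing any net. Apart from basic properties of entropy and Chebyshev's inequality, the only outside input is the count of subsets that halfspaces cut from $m$ points. Finally, in a supplement that the main proof does not use, we determine when the constant can be independent of the dimension.

## 2 Related Work

The proof in [1] applies Hoeffding's inequality repeatedly. It then follows Kar et al. [2], combining Lipschitz continuity in the parameters with Zhang's covering bounds [3]. This last step meets two obstacles. The kernel estimator of [1] is in general discontinuous where scores tie, and a union bound over a single net loses at least a logarithmic factor. Our proof has no such step.

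The closest later work is that of Khim et al. [4] and Leqi et al. [5] on rank-weighted and more general risks. The strategy of reducing to uniform convergence of distribution functions comes from this line of work. The analysis in [5] is for independent samples, and it refers to Dudley's entropy integral to remove the logarithm. Maurer and Pontil [6] treat Lipschitz $L$-statistics of independent samples by Gaussian comparison, without the tie rule of [1].

The statement of Lemma 2 below is classical [7–10]; see [11] for a recent account. Its usual proof establishes a packing bound, builds a net at each scale, chains maximal inequalities, and adds a concentration inequality. Information-theoretic forms of chaining appear in [12, 13], and [13] recovers the VC rate by invoking the covering bound. Our argument also sums over dyadic scales, but its approximations are simply conditional expectations. The tail bound comes from the same calculation.

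Several ingredients are borrowed. Pairing by rank is the classical quantile coupling, and the second sample is from [7]. That revealing random coordinates reduces variance underlies [10, 14] and the pinning lemma [15, 16]. Inequality (7) is the entropy proof of Chang's inequality due to Impagliazzo, Moore and Russell [17]. We have not seen the last two ideas combined to prove Lemma 2.

## 3 Quantile Surrogate Losses

Let $Z=\{(x_1,y_1),\dots,(x_N,y_N)\}$ with $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$, and let $Z^-$ be the set of negatives. Examples are distinguished by their indices. Fix a nonempty $A\subseteq Z$ and put $\alpha=|A|/N$.

The sample $\hat Z$ consists of $b$ uniform draws from $Z$, either independent or without replacement, and $\hat A=A\cap\hat Z$ is counted with multiplicity. We write $P$ and $\hat P$ for averages over $Z$ and $\hat Z$.

The models are $f(x)=w^Tx$ with $\|w\|\le C$, and $B$ bounds all their scores $|f(x_i)|$. The function $l$ is nonnegative, nondecreasing and 1-Lipschitz, as the logistic and hinge losses are.

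**Definition 3.1.** The quantile surrogate loss with estimator $\hat q$ is
$$L(w;Z,A)=\frac1N\sum_{i=1}^N(1-y_i)\,l\big(f(x_i)-\hat q(f(A))\big).$$
The sample loss $L(w;\hat Z,\hat A)$ is the corresponding average over $\hat Z$.

The normalization is omitted from the statement in [1], but is used in its proof.

## 4 Estimating the Quantile Function

Let $S$ be a list of $n$ scores with order statistics $s_{(1)}\le\dots\le s_{(n)}$. Its distribution function is $F(t)=|\{i:s_i\le t\}|/n$, and its quantile function is $s(u)=s_{(\lceil nu\rceil)}$ for $0<u\le1$. The two estimators of [1] are as follows.

**Definition 4.1.** Given a kernel $\phi_h$ and a level $c$, put $\psi(u)=\phi_h(u-c)$. Assume that $|\psi|\le M$ and that $\psi$ is $K$-Lipschitz. With $i^*=\max\{j:s_{(j)}=s_{(i)}\}$, the *kernel estimator* is
$$\hat q(S)=\frac1n\sum_{i=1}^n\psi(i^*/n)\,s_{(i)}=\int_0^1\psi\big(F(s(u))\big)\,s(u)\,du.\tag{1}$$

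**Definition 4.2.** Given $0<k_1<k_2\le1$, put $\kappa=k_2-k_1$. The *interval estimator* is
$$\hat q(S)=\Bigg|\frac1{\lfloor n\kappa\rfloor}\sum_{i=\lfloor nk_1\rfloor}^{\lfloor nk_2\rfloor}s_{(i)}\Bigg|.$$

To cover very short lists, we omit a term with $i=0$ and set $\hat q=0$ when a denominator vanishes.

## 5 Generalization Bounds

**Proposition 1 (Uniform Convergence).** *For the kernel estimator, let $\Gamma=M+K$. For the interval estimator, let $\Gamma=7/\kappa$ and suppose $b\le N^2$. For $0<\delta<1$, put*
$$\epsilon=35\sqrt{\frac{d+1+\log(12/\delta)}{b}}.$$
*Under either sampling scheme, with probability at least $1-\delta$,*
$$\sup_{\|w\|\le C}\big|L(w;Z,A)-L(w;\hat Z,\hat A)\big|\le\Big(2l(0)+2B+\frac{10\Gamma B}{\alpha}\Big)\epsilon .$$

For $\delta\le1/2$ this is the $O(\sqrt{\log(1/\delta)/b})$ bound of [1], with a constant independent of $N$.

The condition $b\le N^2$ holds for every minibatch, and the floors in Definition 4.2 force a condition of this kind. To see this, take $A=Z$, all scores equal to 1, $(k_1,k_2)=(1/4,3/4)$, and $N,b$ divisible by 4. The two thresholds are $1+2/N$ and $1+2/b$, which stay apart as $b\to\infty$. For $b>N^2$, our proof gives the bound with $\max(\epsilon,1/N)$ in place of $\epsilon$.

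Two lemmas yield the proposition. The Appendix contains the proofs.

**Lemma 1.** *Let two nonempty lists in $[-B,B]$ have quantile functions $s,\hat s$ and distribution functions $F,\hat F$, with $\sup|F-\hat F|\le\eta$. For every nondecreasing $g$,*
$$\int_0^1|g(s(u))-g(\hat s(u))|\,du\le\eta\,\big(g(B)-g(-B)\big).$$

**Lemma 2.** *Let $v\ge1$ be an integer. Let $\mathcal D$ be a family of subsets of $Z$ that cuts at most $(em/v)^v$ subsets from any set of at most $m$ points, for every $m\ge v$. Under either sampling scheme, with probability at least $1-\delta$,*
$$\max_{D\in\mathcal D}|P(D)-\hat P(D)|\le35\sqrt{\frac{v+\log(6/\delta)}{b}}.$$

Closed halfspaces in $\mathbb R^d$ have VC dimension $d+1$, so by the Sauer–Shelah lemma they satisfy this hypothesis with $v=d+1$ [18, Chapters 6 and 9]. So do their intersections with a fixed set.

### 5.1 Dependence on the dimension

The constant in [1] is unspecified, so one may ask whether it has to involve $d$. The answer differs between the two estimators.

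**Proposition 2.** *Suppose $\|w\|_2\le C$ and $\|x_i\|_2\le R$, and take $B=CR$.*

1. *For the interval estimator, the bound in Proposition 1 can be replaced by $O(\sqrt{\log(2/\delta)/b})$, with a constant depending only on $B,\alpha,\kappa$ and $l(0)$.*
2. *For the logistic loss and any kernel with $\psi(1)\ne\int_0^1\psi$, no bound independent of $d$ and $N$ tends to zero as $b\to\infty$, even when $C=R=\sqrt2$.*

## 6 Conclusion

Uniform convergence of the quantile surrogate loss follows from counting halfspaces and pairing scores by rank. The proof of Proposition 1 uses linearity only in the count. It therefore applies to any bounded family of scoring functions whose upper and lower level sets have finite VC dimension.

## A Proofs

### Proof of Proposition 1

Apply Lemma 2, with $\delta/2$ each time, to the intersections of closed halfspaces with $A$ and with $Z^-$. With probability at least $1-\delta$, every such set $D$, including $A$ itself, satisfies $|P(D)-\hat P(D)|\le\epsilon$. Fix such a sample and any $w$ with $\|w\|\le C$. Write $\theta=\hat q(f(A))$ and $\hat\theta=\hat q(f(\hat A))$.

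*Rounding.* For a list of $n\ge1$ scores, put $\mu=\kappa^{-1}\int_{k_1}^{k_2}s$. The interval estimator satisfies
$$\big|\hat q(S)-|\mu|\big|\le\frac{4B}{\max(1,\lfloor n\kappa\rfloor)}\le\frac{8B}{n\kappa}.\tag{2}$$
This is clear if $\lfloor n\kappa\rfloor=0$. Otherwise, the sum in Definition 4.2 is $n$ times the integral of $s$ over an interval with endpoints within $2/n$ of $k_1$ and $1/n$ of $k_2$. The sum is thus within $3B$ of $n\kappa\mu$, and within $4B$ of $\lfloor n\kappa\rfloor\mu$.

By (1) and (2), both estimators satisfy $|\hat q|\le\Gamma B$.

*The threshold.* We claim that
$$|\theta-\hat\theta|\le4\Gamma B\epsilon/\alpha.\tag{3}$$
This is immediate if $\epsilon\ge\alpha/2$. Otherwise $\hat\alpha=\hat P(A)\ge\alpha/2$. The distribution functions $F,\hat F$ of $f(A),f(\hat A)$ then satisfy
$$\alpha|F-\hat F|\le|\alpha F-\hat\alpha\hat F|+|\hat\alpha-\alpha|\le2\epsilon,$$
so Lemma 1 applies with $\eta=2\epsilon/\alpha$. Taking $g(t)=t$ and $g=F$ gives
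$$\int_0^1|s-\hat s|\le2B\eta,\qquad\int_0^1|F(s)-\hat F(\hat s)|\le\int_0^1|F(s)-F(\hat s)|+\eta\le2\eta.\tag{4}$$
For the kernel estimator, (1) and (4) give $|\theta-\hat\theta|\le M\cdot2B\eta+BK\cdot2\eta$, which is (3). For the interval estimator, (2) and (4) give
$$|\theta-\hat\theta|\le\frac{2B\eta}{\kappa}+\frac{8B}{\kappa}\Big(\frac1{\alpha N}+\frac2{\alpha b}\Big)\le\frac{28B\epsilon}{\kappa\alpha},$$
because $1/N$ and $1/b$ are at most $b^{-1/2}\le\epsilon$. This is again (3).

*The loss.* The function $G=\mathbf 1_{Z^-}\,l(f-\theta)$ takes values in $[0,U]$, where $U=l(0)+B+\Gamma B$. Since $l$ is monotone and $Z$ is finite, each set $\{G>t\}$ with $t\ge0$ is the intersection of $Z^-$ with a closed halfspace. Hence
$$|PG-\hat PG|\le\int_0^U|P(G>t)-\hat P(G>t)|\,dt\le U\epsilon.\tag{5}$$
The full loss is $2PG$. The sample loss is within $2|\theta-\hat\theta|$ of $2\hat PG$, because $l$ is 1-Lipschitz. By (3) and (5), the two losses differ by at most $2U\epsilon+8\Gamma B\epsilon/\alpha$, which implies the stated bound. ∎

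### Proof of Lemma 1

We have $s(u)>t$ exactly when $u>F(t)$. So for a step function $g=\mathbf 1_{(t,\infty)}$, the integral equals $|F(t)-\hat F(t)|\le\eta$. On the finitely many values in the two lists, any nondecreasing $g$ is a constant plus a nonnegative combination of steps, of total weight at most $g(B)-g(-B)$. The triangle inequality finishes the proof. ∎

### Proof of Lemma 2

*Step 1: random signs.* Fix $z_1,\dots,z_b\in Z$, with repetitions allowed, and let $V=\{(\mathbf 1_D(z_i))_{i\le b}:D\in\mathcal D\}$. We show that for uniform $\xi\in\{-1,1\}^b$ and $r>0$,
$$\Pr\Big(\max_{a\in V}\langle\xi,a\rangle>17\sqrt{b(v+r)}\Big)\le e^{-r}.\tag{6}$$

Suppose this event has probability $e^{-\lambda}>0$, and condition on it. The entropy of $\xi$, in nats, is now $H(\xi)=b\log2-\lambda$. Let $a=a(\xi)$ be a maximizer.

Reveal the coordinates of $a$ at uniform positions $I_1,I_2,\dots$, independent of each other and of $\xi$. Let $T_m$ record the first $m$ positions and answers, and put
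$$\mathbb E_m=\mathbb E[\,\cdot\mid T_m],\qquad H_m=H(a_{I_1},\dots,a_{I_m}\mid I_1,\dots,I_m).$$
By hypothesis, $H_m\le v\log(em/v)$ for $m\ge v$.

The answers say little about $\xi$. A sign with mean $t$ has entropy at most $\log2-t^2/2$, so
$$b\log2-\lambda-H_m\le H(\xi\mid T_m)\le\sum_iH(\xi_i\mid T_m)\le b\log2-\tfrac12\mathbb E\|\mathbb E_m\xi\|_2^2.$$
That is,
$$\mathbb E\|\mathbb E_m\xi\|_2^2\le2(\lambda+H_m).\tag{7}$$

However, the answers nearly determine $a$. The numbers $\rho_m=\frac1b\sum_iH(a_i\mid T_m)$ are nonincreasing, so the chain rule gives $H_m=\rho_0+\dots+\rho_{m-1}\ge m\rho_m$. The variance of a bit is at most half its entropy, since $-p\log p\ge p(1-p)$. Therefore
$$\mathbb E\|a-\mathbb E_ma\|_2^2\le\frac{b\rho_m}2\le\frac{bH_m}{2m}.\tag{8}$$
In particular, $\mathbb E_ma\to a$ in $L^2$.

For $m=2^jv$ we have $H_m\le(j+1)v$. Cauchy–Schwarz, (7) and (8) then give
$$\mathbb E\langle\xi,\mathbb E_{2m}a-\mathbb E_ma\rangle=\mathbb E\langle\mathbb E_{2m}\xi,\,a-\mathbb E_ma\rangle\le(j+2)2^{-j/2}\sqrt{b(v+\lambda)}.$$
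Likewise, $\mathbb E\langle\xi,\mathbb E_va\rangle=\mathbb E\langle\mathbb E_v\xi,a\rangle\le\sqrt{2b(v+\lambda)}$. Add these inequalities over $j\ge0$. Since $\sqrt2+\sum_{j\ge0}(j+2)2^{-j/2}=8+6\sqrt2<17$, we obtain
$$17\sqrt{b(v+r)}<\mathbb E\langle\xi,a\rangle\le17\sqrt{b(v+\lambda)}.$$
Thus $\lambda>r$, proving (6).

*Step 2: a second sample.* Put $r=\log(6/\delta)$ and $\gamma=\sqrt{(v+r)/b}$. Let $p$ be the probability that some $D$ has $|P(D)-\hat P(D)|>35\gamma$.

Draw an independent second sample by the same scheme, with average $\hat P'$. For fixed $D$, the variable $\hat P'(D)$ has mean $P(D)$ and variance at most $1/(4b)$ under either scheme. By Chebyshev's inequality, it lies within $\gamma$ of $P(D)$ with probability at least $3/4$. Applying this to a violating set chosen from the first sample gives
$$\tfrac34p\le\Pr\Big(\max_D|\hat P(D)-\hat P'(D)|>34\gamma\Big).$$

List the two samples as pairs $(z_i,z_i')_{i\le b}$ so that swapping within any pair preserves the joint law. For independent draws, use the order of drawing. Without replacement, choose uniformly among the listings that pair each common point with itself. The probability of such a listing depends only on the number of common points, which swaps do not change.

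The last maximum therefore has the same law as
$$\frac1b\max_D\Big|\sum_i\xi_i\mathbf 1_D(z_i)-\sum_i\xi_i\mathbf 1_D(z_i')\Big|,$$
with independent uniform signs $\xi_i$. If this exceeds $34\gamma$, one of the two sums exceeds $17b\gamma$ in absolute value for some $D$. Conditioning on the pairs and applying (6) to both sums and both signs gives $\frac34p\le4e^{-r}$. Hence $p\le\delta$. ∎

### Proof of Proposition 2

*Part 1.* This part alone uses two further standard results [18, Chapter 26].

- *Contraction.* For bounded $V\subset\mathbb R^b$ and 1-Lipschitz functions $\varphi_i$, we have $\mathbb E\sup_{a\in V}\sum_i\xi_i\varphi_i(a_i)\le\mathbb E\sup_{a\in V}\langle\xi,a\rangle$.
- *McDiarmid's inequality.* Suppose a function of $b$ independent variables changes by at most $2U$ when one variable changes. Then it exceeds its mean by more than $U\sqrt{2br}$ with probability at most $e^{-r}$.

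Fix $D\subseteq Z$ and a nonnegative 1-Lipschitz $\varphi$. The functions $G=\mathbf 1_D\,\varphi(f-t)$, with $\|w\|_2\le C$ and $|t|\le\Gamma B$, take values in $[0,U]$ for $U=\varphi(0)+B+\Gamma B$. On any $b$ points $z_i=(x_i,y_i)$, contraction gives
$$\mathbb E\sup_G\sum_i\xi_iG(z_i)\le C\,\mathbb E\Big\|\sum_i\xi_ix_i\Big\|_2+\Gamma B\,\mathbb E\Big|\sum_i\xi_i\Big|\le U\sqrt b.$$
By McDiarmid's inequality, the functions $G/U$ satisfy (6) with $v=1$. Step 2 above uses only (6) and values in $[0,1]$. So with probability at least $1-\delta/3$,
$$\sup_G|PG-\hat PG|=O(\epsilon_0),\qquad\epsilon_0=\sqrt{\log(2/\delta)/b}.$$

Apply this with $(D,\varphi)$ equal to $(A,1)$, $(A,(\cdot)_+)$ and $(Z^-,l)$. If $\hat P(A)<\alpha/2$, then $\epsilon_0$ is bounded below, and the claim holds because the losses are bounded. Otherwise, the averages of $(f-t)_+$ over $A$ and $\hat A$ differ by $O(\epsilon_0)$, uniformly in $w$ and $t$.

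For $0<k\le1$ we have the identity of Rockafellar and Uryasev [19],
$$\int_k^1s(u)\,du=\min_{|t|\le B}\Big\{(1-k)t+\frac1n\sum_i(s_i-t)_+\Big\}.$$
Indeed, $s\le t+(s-t)_+$ gives one inequality, and $t=s(k)$ gives equality. Using this at $k_1$ and $k_2$, together with (2), yields $|\theta-\hat\theta|=O(\epsilon_0)$. The pair $(Z^-,l)$ supplies the analogue of (5), and we conclude as in Proposition 1.

*Part 2.* Let $A=Z=Z^-$ and $x_i=e_0+e_i$, where $e_0,\dots,e_N$ are orthonormal. Given any sample, choose
$$w=e_0+N^{-2}\sum_{i\text{ not sampled}}i\,e_i,$$
so that $\|w\|_2\le\sqrt2$. Every sampled point has score 1, and therefore $\hat\theta=\psi(1)$.

The remaining scores are distinct and lie in $(1,1+1/N]$. For fixed $b$ and $N\to\infty$, it follows from (1) that $\theta\to\int_0^1\psi$, uniformly over samples. The gap between the two losses thus tends to
$$2\,\Big|\,l\big(1-\psi(1)\big)-l\Big(1-\int_0^1\psi\Big)\Big|.$$
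This does not depend on $b$, and it is positive because the logistic loss is strictly increasing. ∎
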